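# An equal-area rule for string stability and phantom jams in the classical car-following model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semi-infinite platoon of identical vehicles on a straight road. It obeys the integrated Classical Car-Following Model (CCFM), with reaction delay $\tau$ and a bounded, non-decreasing, Lipschitz speed law $V$. Linear theory declares the uniform flow at headway $h^*$ string stable when $2V'(h^*)\tau<1$. We find the corresponding threshold for disturbances of arbitrary amplitude. It is an explicit delay $\tau_{cr}$, given by an equal-area rule. If $\tau<\tau_{cr}$, every square-integrable manoeuvre of the lead vehicle dies out along the platoon. If $\tau_{cr}<\tau<1/(2V'(h^*))$, some manoeuvres of finite duration never die out. For S-shaped laws, we prove a dichotomy in this second range: either the time that the $n$-th vehicle spends in a jam grows at least linearly in $n$, or that time stays bounded. The sign of a free energy decides between the two. The results also hold when the predecessor's acceleration is fed back with lag $2\tau$.

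## I. INTRODUCTION

A driver who brakes and then recovers speed sends a disturbance down the line of vehicles behind. Depending on the reaction delay, it may fade or develop into a phantom jam. Telling these outcomes apart is a basic purpose of car-following theory.

Kamath *et al.* [1], [2] approach this question for the CCFM [3] through local analysis of a platoon on a straight road, with and without Delayed Acceleration Feedback (DAF). They associate phantom jams with a Hopf bifurcation. Let $\beta^*$ be the equilibrium sensitivity. Without DAF, the bounds on $\beta^*\tau$ are $\pi/2$ for local stability, $1/2$ for string stability and $1/e$ for non-oscillatory convergence.

A jam, however, is a large disturbance of a long platoon, and linearization controls neither feature. In this paper, we determine the threshold for disturbances of any size. It depends on the whole speed law, and jams can grow even when all three linear conditions hold.

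### A. Related work on string stability and phantom jams

The linear conditions go back to Chandler *et al.* [4] and Herman *et al.* [5]. Newell [6] studied the non-linear first-order model used here. For an exponential law, Whitham [7] found exact waves in which each vehicle repeats its predecessor's motion after exactly $2\tau$. Igarashi *et al.* [8] and Hasebe *et al.* [9] found such waves for the hyperbolic tangent law, and [10] shows that they can coexist with stable uniform flow on a ring. We work in the frame that moves with these waves.

It is known from simulation, asymptotics and numerical continuation that large disturbances can trigger jams in linearly stable traffic; see Kerner and Konhäuser [11] and Orosz *et al.* [12]. Komatsu and Sasa [13] and Nagatani [14] derive coexisting phases by formal expansions near a critical point. Among rigorous results, Ikeda and Miyaji [15] construct stop-and-go waves for the optimal velocity model, and Firozaly [16] proves a comparison principle when $\tau\sup V'<1/e$. These works do not give a sharp threshold for arbitrary disturbances on an open road.

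Our free energy has the form used in non-local models of phase transitions, and the integration in Lemma 2 is standard there [17]. Negative energy as a criterion for spreading is familiar from reaction-diffusion equations [18]. Energy fluxes in extended dissipative systems are studied in [19].

### B. Our contributions

For identical drivers, and speed laws satisfying assumption (A1) of Section II, we prove the following.

1. If $\tau$ is smaller than
$$\tau_{cr}=\inf_{h:\,V(h)\ne V(h^*)}\ \frac{\int_h^{h^*}\big(V(r)-V(h)\big)\,dr}{\big(V(h^*)-V(h)\big)^2},$$
then every square-integrable manoeuvre of the leader dies out. The vehicles may pass through headways at which uniform flow is unstable.
2. If $\tau_{cr}<\tau<1/(2\beta^*)$, some manoeuvres of finite duration never die out. This range is non-empty whenever $V$ is $C^2$ near $h^*$ and $V''(h^*)\neq0$.
3. In that range, and for S-shaped laws, the duration of the jam either grows at least linearly along the platoon or stays bounded. In the bounded case, the disturbance resolves, along subsequences, into finitely many solitary waves.
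4. These statements persist under feedback of the predecessor's acceleration with lag $2\tau$ and any gain in $[0,1)$. The own-acceleration feedback of [1] is not covered.

Section II describes the models and Section III derives an energy balance. Section IV proves the threshold, Section V proves the dichotomy, and Section VI concludes.

## II. MODELS

### A. The setting

Vehicles are indexed by $n=0,1,2,\dots$, and vehicle $0$ leads. We write $x_n$ for position, $v_n=\dot x_n$ for speed and $h_n=x_{n-1}-x_n$ for headway. For $t\le0$, the flow is uniform with speed $v^*$ and headway $h^*$.

A *manoeuvre* is a Lipschitz speed profile $v_0$ that takes values in the range of the speed law, equals $v^*$ for $t\le0$, and satisfies $v_0-v^*\in L^2(\mathbb R)$. It *dies out* if
$$\sup_t\big(|v_n(t)-v^*|+|h_n(t)-h^*|\big)\to0\qquad\text{as }n\to\infty .$$

### B. The Classical Car-Following Model

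In its original form [3], the CCFM reads
$$\dot v_n(t)=\alpha\,\frac{v_n(t)^m\,\dot h_n(t-\tau)}{h_n(t-\tau)^l}.\tag{1}$$
All vehicles start from the same uniform flow. Dividing by $v_n^m$ and integrating therefore gives
$$v_n(t)=V\big(h_n(t-\tau)\big),\tag{2}$$
where $V'=\alpha V^m/h^l$ and $V(h^*)=v^*$. We study (2) for any law with the following property.

**(A1)** $V:\mathbb R\to\mathbb R$ is bounded, non-decreasing and $k$-Lipschitz. It is $C^1$ with $V'>0$ on an open interval $I\ni h^*$, and it is constant on each component of $\mathbb R\setminus I$.

In Section V only, we also require an S-shape.

**(A2)** For some $h_c$, the law $V$ is convex on $(-\infty,h_c]$ and concave on $[h_c,\infty)$.

For $0\le m<1<l$, the CCFM gives $V(h)=v_f\big(1-(h_0/h)^{l-1}\big)^{1/(1-m)}$ for $h>h_0$. For $m=1<l$, it gives $V(h)=v_f\exp\big(-\alpha h^{1-l}/(l-1)\big)$ for $h>0$. We set $V=0$ at smaller headways, so vehicles stop but do not reverse. These laws satisfy (A1). They also satisfy (A2), since $V''$ has the sign of the non-increasing function $m\alpha V^{m-1}h^{1-l}-l$.

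For other exponents, (A1) holds once the speed is saturated at suitable limits. Collisions are not modelled: equation (2) applies at every headway.

We write $\beta^*=V'(h^*)$ and $\mathcal V=V(\mathbb R)$, and we let $B$ be the length of the interval $\mathcal V$.

### C. Delayed acceleration feedback

Following the idea of Ge and Orosz [20], we allow each vehicle to use its predecessor's acceleration. We take the lag to be $2\tau$ and keep the equilibrium law fixed. The acceleration is then $(1-\gamma)\frac{d}{dt}V(h_n(t-\tau))+\gamma\dot v_{n-1}(t-2\tau)$, so that
$$v_n(t)=(1-\gamma)V\big(h_n(t-\tau)\big)+\gamma\,v_{n-1}(t-2\tau),\qquad 0\le\gamma<1.\tag{3}$$
All results below concern (3). The CCFM is the case $\gamma=0$.

The method of steps gives a unique global solution, with speeds in $\mathcal V$. Since $|\dot h_n|\le B$, we have $\mathrm{Lip}(v_n)\le(1-\gamma)kB+\gamma\,\mathrm{Lip}(v_{n-1})$. Hence there is an $n_0$ such that $v_n$ is $\Lambda$-Lipschitz for all $n\ge n_0$, where $\Lambda=kB+1$.

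## III. THE FREE ENERGY

In this section, we find a functional of the speed profile that decreases from each vehicle to the next.

### A. Definitions

We replace $x_n$ by $x_n-v^*t+nh^*-x_0(0)$, and $V$ by $V(h^*+\cdot)-v^*$. Thus $h^*=v^*=0$, and $x_n(t)=0$ for $t\le0$.

Let $S$ be the inverse of $V|_I$, which is defined on the interior of $\mathcal V$. For $v\in\mathcal V$, set
$$W(v)=\int_0^vS,\qquad G(v)=W(v)-\tau v^2,\qquad \tau_{cr}=\inf_{v\in\mathcal V\setminus\{0\}}\frac{W(v)}{v^2}.\tag{4}$$
Integration by parts gives the expression for $\tau_{cr}$ in Section I. The function $W$ is continuous and non-negative, so $G\ge-\tau B^2$. Also, $G(0)=G'(0)=0$ and $G''(0)=1/\beta^*-2\tau$.

We call $v$ a *jam speed* if $G(v)<0$. Jam speeds exist exactly when $\tau>\tau_{cr}$. If $2\beta^*\tau<1$, they are bounded away from the uniform speed. The *jam time* of vehicle $n$ is
$$\Theta_n=\big|\{t: G(v_n(t))<0\}\big|\in[0,\infty].$$

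Write $Ku(s)=\int_{s-\tau}^{s+\tau}u$. The energy density and the free energy of a speed profile $u$ are
$$e[u](s)=G(u(s))+\frac14\int_{s-\tau}^{s+\tau}\big(u(r)-u(s)\big)^2dr,\qquad J[u]=\int_{\mathbb R}e[u].\tag{5}$$
If $u$ is Lipschitz and square integrable, then $e[u]$ is integrable. Expanding the square gives
$$e[u]=W(u)-\tfrac12uKu+\tfrac14\big(K(u^2)-2\tau u^2\big).\tag{6}$$

### B. The energy balance

We pass to the moving frame by setting
$$y_n(s)=x_n(s+2n\tau),\quad u_n=y_n',\quad q_n=y_{n-1}-y_n,\quad \delta_n=q_n'=u_{n-1}-u_n,\quad d_n=\|\delta_n\|_{L^2}.$$
All these functions vanish near $-\infty$, and $u_n$ is a translate of $v_n$. The headway that determines $u_n(s)$ is
$$H_n(s)=y_{n-1}(s+\tau)-y_n(s-\tau)=Ku_n(s)+q_n(s+\tau)=Ku_{n-1}(s)+q_n(s-\tau).\tag{7}$$
Equation (3) becomes
$$u_n-V(H_n)=\frac{\gamma}{1-\gamma}\,\delta_n .\tag{8}$$
For $n>n_0$, the function $\delta_n$ is $2\Lambda$-Lipschitz, and so
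$$\|\delta_n\|_\infty^3\le3\Lambda d_n^2.\tag{9}$$

For interior $v$, the difference $S(v)-h$ has the sign of $v-V(h)$ and has modulus at least $|v-V(h)|/k$. By (8), $u_n$ lies between $V(H_n)$ and $u_{n-1}$. Therefore
$$D_n:=W(u_{n-1})-W(u_n)-H_n\delta_n=\int_{u_n}^{u_{n-1}}\big(S(v)-H_n\big)\,dv\ \ge\ \frac{\delta_n^2}{2k}.$$

Let $E_n(s)=\int_{-\infty}^se[u_n]$, and note that $E_n(s)\ge-\tau B^2\Theta_n$. Let $u_n^s$ be the function equal to $u_n$ on $(-\infty,s]$ and to $u_{n-1}$ on $(s,\infty)$.

***Lemma 1:*** For every $n\ge1$ and every $s$,
$$\int_{\mathbb R}\big(e[u_{n-1}]-e[u_n^s]\big)=\int_{-\infty}^sD_n+\tfrac12q_n(s)^2,\tag{10}$$
$$\Big|E_{n-1}(s)-E_n(s)-\int_{-\infty}^sD_n-\tfrac12q_n(s)^2\Big|\le B\tau\int_{s-\tau}^{s+\tau}|\delta_n|.\tag{11}$$
If $\Theta_N<\infty$, then $u_1,\dots,u_N\in L^2$, the sequence $J[u_0],\dots,J[u_N]$ is non-increasing, and
$$\frac1{2k}\sum_{n=1}^Nd_n^2\le J[u_0]-J[u_N]\le J[u_0]+\tau B^2\Theta_N.\tag{12}$$

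*Proof:* The difference $g=u_{n-1}-u_n^s=\delta_n\mathbf 1_{(-\infty,s]}$ has compact support. The last term of (6) therefore contributes nothing to the left side of (10). By the symmetry of $K$, that side equals
$$\int_{-\infty}^s\big(W(u_{n-1})-W(u_n)-\delta_nKu_{n-1}\big)+\frac12\int gKg.$$
Ordering the two variables in the double integral gives
$$\frac12\int gKg=\int_{-\infty}^s\delta_n(r)\big(q_n(r)-q_n(r-\tau)\big)\,dr.$$
By (7), $Ku_{n-1}=H_n-q_n(\cdot-\tau)$. The delayed terms cancel, and the integrand becomes $D_n+q_nq_n'$. This proves (10).

On $(-\infty,s]$, the densities $e[u_n^s]$ and $e[u_n]$ differ only on $(s-\tau,s]$, and there by at most $\frac B2\int_s^{s+\tau}|\delta_n|$. On $(s,\infty)$, the densities $e[u_n^s]$ and $e[u_{n-1}]$ compare in the same way. This gives (11).

If $\Theta_N<\infty$, summing (11) over $n\le N$ bounds $\sum_n\int_{-\infty}^sD_n$ uniformly in $s$. Hence $\delta_n$ and $u_n$ belong to $L^2$ for $n\le N$. Being Lipschitz, they tend to zero at $+\infty$. By (8) so does $H_n$, and by (7) so does $q_n$. Letting $s\to\infty$ in (11) gives $J[u_{n-1}]-J[u_n]=\int D_n$, and (12) follows. $\square$

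The term $\frac12q_n(s)^2$ in (11) is a flux of energy out of the half-line $(-\infty,s]$. Its sign drives the growth proved in Section V.

## IV. STRING STABILITY

In this section, we show that $\tau_{cr}$ is the threshold for disturbances of arbitrary size.

### A. The critical delay

A *wave* is a continuous solution $\phi$ of $\phi=V(K\phi)$ on $\mathbb R$. It is Lipschitz, and it takes values in a compact subset of $\mathcal V$. It generates a solution $v_n(t)=\phi(t-2n\tau)$ of (3). A *solitary wave* is a non-zero wave that tends to zero at both ends. We write $F(v)=V(2\tau v)$.

***Lemma 2:*** Let $\phi$ be a wave.

(i) If $v$ is $\sup\phi$, or the upper limit of $\phi$ at either end, then $F(v)\ge v$. If $v$ is $\inf\phi$, or the lower limit at either end, then $F(v)\le v$.

(ii) If $\phi$ tends to $v_\infty$ at one end, then $G(\sup\phi)\le G(v_\infty)$ and $G(\inf\phi)\le G(v_\infty)$.

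*Proof:* Part (i) follows from the continuity and monotonicity of $V$.

For (ii), we may assume by reflection that $\phi(-\infty)=v_\infty$. The function $\psi(s)=\sup_{r\le s}\phi(r)$ is Lipschitz and rises from $v_\infty$ to $M=\sup\phi$. Where $\psi'>0$, we have $\psi=\phi$, and this value is interior to $\mathcal V$. At such points, $S(\psi)=K\phi\le K\psi$. Hence
$$W(M)-W(v_\infty)\le\int\psi'K\psi=\int_0^\tau\!\!\int_{\mathbb R}\frac{d}{ds}\big(\psi(s)\psi(s+r)\big)\,ds\,dr=\tau(M^2-v_\infty^2).$$
For the running infimum, $\psi'\le0$, and $S(\psi)\ge K\psi$ where $\psi'<0$. The same computation applies. $\square$

***Theorem 1:*** Assume (A1).

(i) If $\tau<\tau_{cr}$, then every manoeuvre dies out, and
$$\sup_n\|v_n\|_{L^2}^2\le\frac{J[v_0]}{\tau_{cr}-\tau}.$$

(ii) If $\tau>\tau_{cr}$, there are manoeuvres of finite duration with $J[v_0]<0$. Every manoeuvre with $J[v_0]<0$ satisfies $\Theta_n\ge|J[v_0]|/(\tau B^2)$ for all $n$. If also $2\beta^*\tau<1$, such a manoeuvre does not die out.

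*Proof:* (i) Here $G(v)\ge(\tau_{cr}-\tau)v^2$, so $\Theta_n=0$. Lemma 1 gives the $L^2$ bound and $\sum d_n^2<\infty$. By (9), $\|\delta_n\|_\infty\to0$. Since $J[u_n^s]\ge0$, identity (10) also gives $q_n(s)^2\le2J[u_0]$.

Suppose that $|u_n(s_n)|\ge\varepsilon>0$ along a subsequence. By the Arzelà–Ascoli theorem, we may assume that $u_n(s_n+\cdot)\to\phi$ and $q_n(s_n+\cdot)\to\lambda$ locally uniformly, where $\lambda$ is a constant. Equations (7) and (8) give $\phi=V(K\phi+\lambda)$.

The limit $\phi$ is Lipschitz and square integrable, so it tends to zero at both ends. Hence $V(\lambda)=0$, so $\lambda=0$ and $\phi$ is a wave. Lemma 2(ii) gives $G(\sup\phi)\le0$ and $G(\inf\phi)\le0$. Thus $\phi\equiv0$, which contradicts $|\phi(0)|\ge\varepsilon$. Therefore $u_n\to0$ uniformly, and by (8) so does $H_n$.

(ii) Choose $\bar v$ with $G(\bar v)<0$. Let the leader ramp to $\bar v$, hold that speed for a time $T$, and ramp back. Then $J[v_0]=TG(\bar v)+O(1)$, which is negative for large $T$. The bound on $\Theta_n$ follows from (12). If $2\beta^*\tau<1$, jam speeds are bounded away from zero, and every vehicle attains one. $\square$

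### B. Discussion

We use the original variables in items (1)–(3).

1. *The equal-area rule.* Draw the line of slope $1/(2\tau)$ through $(h^*,v^*)$. Then $G(v)$ is the signed area between this line and the graph of $V$, from the level $v^*$ to the level $v$. The linear criterion compares only the two slopes at $h^*$. If $V$ is $C^2$ near $h^*$, the quotient in (4) has a first-order term proportional to $V''(h^*)(v-v^*)$. So $\tau_{cr}<1/(2\beta^*)$ whenever $V''(h^*)\ne0$.

2. *Concave laws.* Suppose that $V$ vanishes up to $h_0$ and is concave beyond it. The quotient in (4) is $\int_0^1(1-r)S'(v^*+r(v-v^*))\,dr$, which is non-decreasing in $v$. The worst speed is therefore a full stop, and
$$\tau_{cr}=\frac1{(v^*)^2}\int_{h_0}^{h^*}V(h)\,dh.$$

3. *An example.* For $m=0$ and $l=2$, the law is $V=v_f(1-h_0/h)$ for $h>h_0$. The flow is maximal at $h^*=2h_0$, and there $\beta^*\tau_{cr}=1-\ln2\approx0.307$. This is less than $1/e\approx0.368$. Between these two values, all three linear conditions of Section I hold, yet one sufficiently long stop creates a jam that reaches every vehicle.

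4. *Headways.* When $\tau<\tau_{cr}$, equation (7) and the proof above bound every headway deviation by $\sqrt{2J[v_0]}\,\big(1+\sqrt{\tau/(\tau_{cr}-\tau)}\big)$, whatever the length of the platoon.

## V. GROWTH OF PHANTOM JAMS

In this section, we describe what happens between the non-linear and the linear thresholds.

***Theorem 2:*** Assume (A1), (A2) and $\tau_{cr}<\tau<1/(2\beta^*)$. There is a constant $c_*>0$, depending only on $V$, $h^*$, $\tau$ and $\gamma$, such that every manoeuvre satisfies exactly one of the following.

(a) $\liminf_{n\to\infty}\Theta_n/n\ge c_*$.

(b) $\sup_n\Theta_n<\infty$. Moreover, every subsequence of vehicles has a further subsequence along which
$$\sup_t\Big|v_n(t)-\sum_{j=1}^{\nu}\phi_j(t-t_{n,j})\Big|\to0 .$$
Here $0\le\nu<\infty$, the $\phi_j$ are solitary waves, and $|t_{n,i}-t_{n,j}|\to\infty$ for $i\ne j$.

Alternative (b) holds if and only if $v_n\in L^2$ and $J[v_n]\ge0$ for every $n$. In particular, $J[v_0]<0$ implies (a).

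The proof follows the minimum of $E_n$. When this minimum is very negative, it is nearly attained at a point where $u_n$ is far from satisfying the wave equation. Unless the dissipation is already substantial, the flux through that point lowers the minimum further.

We first record the shape of $G$. Replacing $x_n$ by $-x_n$ and $V(h)$ by $-V(-h)$ preserves (3), (A1) and (A2). So we may assume that some jam speed is positive. The derivative $G'(v)$ has the sign of $v-F(v)$, and hence $F(v)>v$ for some $v>0$.

By (A2), the slope of $F(v)-v$ is first non-decreasing and then non-increasing. This slope is negative at $0$, and $F$ is bounded. It follows that $F(v)-v$ has exactly three zeros $0<w_1<w_2$, with signs $+,-,+,-$ on the four complementary intervals.

Thus $G$ has a local minimum at $0$, a local maximum at $w_1$, and its unique global minimum $G(w_2)<0$ at $w_2$. We fix $w\in(w_1,w_2)$ with $G(w)>0$. Every jam speed exceeds $w$.

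### A. An inequality for level sets

For a function $z$ and $r>0$, write $z_r(s)=\min_{[s,s+r]}z$. For a level $\zeta>0$, the symbol $\sum_A$ denotes the sum over the components $A=(a_A,b_A)$ of $\{z>\zeta\}$. We put $|A|_R=\min(|A|,R)$.

***Lemma 3:*** Let $R$ be a positive integer multiple of $\tau$. Let $z:\mathbb R\to[0,B]$ be $\Lambda$-Lipschitz with compact support. Then there is a number $\Gamma\ge0$ such that
$$\frac12\int zKz-\frac12\int z_RKz_R\le\int_0^\infty\sum_A|A|_R\,Kz(b_A)\,d\zeta-\Gamma,\tag{13}$$
$$\int z^3\le C\Big(\Gamma+\int z_R^2\Big),\tag{14}$$
where $C$ depends only on $\Lambda$, $B$, $R$ and $\tau$.

*Proof:* The set $\{z_R>\zeta\}$ is the union of the intervals $(a_A,b_A-R)$. Take components $A$ and $A'$ at levels $\zeta$ and $\zeta'$. Consider the points of $A\times A'$ that lie in the band $|s-s'|<\tau$ but outside the product of the two shortened intervals.

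Moving in the direction $(1,1)$, each such point stays in the band and reaches one of the sides $s=b_A$ or $s'=b_{A'}$ within time $R$. The area of this set is therefore $X(A,A')+X(A',A)$, where
$$X(A,A')=\int_{A'\cap(b_A-\tau,\,b_A+\tau)}\min\big(|A|_R,\ s-a_{A'}\big)\,ds.$$
By the layer-cake formula, the left side of (13) equals $\iint\sum_{A,A'}X(A,A')\,d\zeta\,d\zeta'$.

Bounding the minimum by $|A|_R$ produces the integral on the right of (13). When $\zeta'>\zeta$, $A'\subset A$ and $|A|\le R$, we have the better bound $s-a_{A'}\le|A|_R-(b_A-s)$. After integration in $\zeta'$, this saves
$$\iint(z(s)-\zeta)(b_A-s)\,d\zeta\,ds.$$
The integral runs over those $\zeta<z(s)$ for which the component $A\ni s$ has $b_A-s<\tau$ and $|A|\le R$.

Put $Z(s)=\max_{[s-R,s]}z_R$, so that $z_R\le Z\le z$. Both conditions on $A$ hold when $\zeta>\max(z_\tau(s),Z(s))$. Moreover, $b_A-s\ge(z(s)-\zeta)/\Lambda$. Hence (13) holds with
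$$\Gamma=\frac1{3\Lambda}\int f^3,\qquad f=z-\max(z_\tau,Z).$$

For (14), note that $z-z_\tau\le f+Z$ and
$$z(s)-z_R(s)\le\sum_{0\le j<R/\tau}(z-z_\tau)(s+j\tau).$$
Thus $\|z\|_{L^3}\le C(\|f\|_{L^3}+\|Z\|_{L^3})$. Since $z_R$ is $\Lambda$-Lipschitz, $Z(s)^3\le3\Lambda\int_{s-R}^{s+B/\Lambda}z_R^2$. Integrating in $s$ completes the proof. $\square$

### B. The energy of approximate waves

The *residual* of a profile $u$ is $\rho[u]=|u-V(Ku)|$.

***Lemma 4:*** Under the hypotheses of Theorem 2, there are $\varepsilon_0,c_0,C_0>0$ and $\theta\in(0,w_1)$ such that the following holds for every $\Lambda$-Lipschitz $u:\mathbb R\to\mathcal V$.

(i) If $\rho[u]\le\varepsilon_0$ on an interval $P$, then either
$$\int_a^be[u]\ge-C_0\quad\text{for all }[a,b]\subset P,\tag{15}$$
or
$$\int_a^be[u]\le C_0-c_0(b-a)\quad\text{for all }[a,b]\subset P.\tag{16}$$

(ii) If $\rho[u]\le\varepsilon_0$ on $\mathbb R$ and $u\in L^2$, then $J[u]\ge c_0\int(u-\theta)_+^3$.

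*Proof:* The constants are chosen in the order $R$, $\theta$, $L$, $\varepsilon_0$.

*Step 1: compactness.* By Lemma 2(i), every wave satisfies $0\le\phi\le w_2$. If $\phi\ge w$ on a half-line, the same lemma shows that $\phi\to w_2$ at that end. Lemma 2(ii) then forces $\phi\equiv w_2$.

Call a point *$r$-good* if $\rho[u]\le1/r$ within distance $r$ of it. Profiles centred at $r$-good points, with $r\to\infty$, have a subsequence that converges locally uniformly to a wave. Arguing by contradiction, we obtain two facts.

- There is an integer multiple $R$ of $\tau$ with the following property. If $s$ is $R$-good and $u\ge w$ on $[s-R,s]$ or on $[s,s+R]$, then $u(s)>w$ and $e[u](s)\le G(w_2)/2$.
- For each $\theta>0$, there is an $L\ge R$ such that $-\theta\le u\le w_2+\theta$ at all $L$-good points.

Take $\varepsilon_0\le1/L$ and put $P'=\{s:[s-L,s+L]\subset P\}$. Every point of $P'$ is $L$-good. On $P$, the function $u$ stays within $\varepsilon_0$ of the compact set $V([-2\tau B,2\tau B])$. For small $\varepsilon_0$, it therefore stays in a fixed compact subset of $\mathcal V$, and $e[u]$ is uniformly bounded on $P$.

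Suppose that $u\ge w$ on some interval of length $R$ in $P'$. The first fact extends this inequality to all of $P'$. It then gives $e[u]\le G(w_2)/2$ on $P$, outside a set of measure at most $2L+R$. So (16) holds. This case cannot occur under the hypotheses of (ii).

From now on, we assume that every closed interval of length $R$ in $P'$ contains a point where $u<w$.

*Step 2: truncation.* It suffices to prove (15) for $[a,b]\subset P'$. Set
$$z(s)=\min\big((u(s)-\theta)_+,\ \Lambda\,\mathrm{dist}(s,\mathbb R\setminus[a,b])\big).$$
Then $z_R\le w-\theta$. The *end zone* consists of the points within distance $\tau+B/\Lambda$ of $a$ or $b$. Its contributions are bounded independently of $u$, $a$ and $b$, and we denote them by $O(1)$. For part (ii), we take $z=(u-\theta)_+$, which has compact support, and these terms are absent.

Below, $c$ and $C$ denote positive constants that are also independent of the small parameter $\theta$.

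Put $\tilde G(\zeta)=G(\zeta+\theta)-G(\theta)$ and $\tilde W(\zeta)=\tilde G(\zeta)+\tau\zeta^2$. Let $\tilde J$ be the functional (5) with $\tilde G$ in place of $G$. We have $G(u)\ge\tilde G((u-\theta)_+)$, and truncation reduces differences. Hence
$$\int_a^be[u]\ge\tilde J[z]-O(1).$$
The layer-cake formula gives $\int(\tilde W(z)-\tilde W(z_R))=\int_0^\infty\sum_A|A|_R\,\tilde W'(\zeta)\,d\zeta$. With (6) and (13), this yields
$$\tilde J[z]\ge\tilde J[z_R]+\Gamma+\mathcal R,\qquad \mathcal R=\int_0^\infty\sum_A|A|_R\big(\tilde W'(\zeta)-Kz(b_A)\big)\,d\zeta .$$

Since $G''>0$ near $0$ and $G>0$ on $(0,w]$, we have $\tilde G(\zeta)\ge c\zeta^2$ on $[0,w-\theta]$ for all small $\theta$. So $\tilde J[z_R]\ge c\int z_R^2$, and (14) gives
$$\int_a^be[u]\ge c\int z^3+\mathcal R-O(1).\tag{17}$$

*Step 3: the remainder.* We have $\tilde W'(\zeta)=S(\zeta+\theta)-2\tau\theta$, so the bracket in $\mathcal R$ is at least $-C$. At each level, the components that end in the end zone have bounded total $|A|_R$. They contribute at least $-O(1)$.

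For every other component, $u(b_A)=\zeta+\theta$. Also $Kz(b_A)\le Ku(b_A)+2\tau\theta$, because $u\ge-\theta$ on $P'$. If $\zeta\le w_2-2\theta$ and $\varepsilon_0$ is small, the bound on the residual gives
$$Ku(b_A)\le S(\zeta+\theta+\varepsilon_0)\le S(\zeta+\theta)+\theta.$$
The bracket is then at least $-(4\tau+1)\theta$.

The remaining levels lie in $(w_2-2\theta,w_2]$, and at each of them $\sum_A|A|\le\zeta^{-1}\int z$. Altogether,
$$\mathcal R\ge-C\theta\int z-O(1).\tag{18}$$

*Step 4: absorbing the remainder.* Since $2\beta^*\tau<1$, there is a $\kappa<1$ such that $V(h)\le\kappa h/(2\tau)+Ch^3$ for all $h\ge0$. At points outside the end zone where $z>0$,
$$z+\theta=u\le V(Kz+2\tau\theta)+\varepsilon_0\le\frac{\kappa}{2\tau}Kz+C(Kz)^3+\kappa\theta+C\theta^3+\varepsilon_0 .$$
For small $\theta$, and then small $\varepsilon_0$, the last three terms add up to at most $\theta$. Integrating, and using Young's convolution inequality, we obtain
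$$\int z\le C\int z^3+O(1).\tag{19}$$
For small $\theta$, inequalities (17)–(19) give $\int_a^be[u]\ge\frac c2\int z^3-O(1)$. This proves (15) and part (ii). $\square$

### C. Proof of the dichotomy

***Lemma 5:*** For all $\varepsilon,Q>0$, there are $p\in\mathbb N$ and $\eta>0$, independent of the manoeuvre, with the following property. If $n\ge n_0$, $\rho[u_n](s)\ge\varepsilon$ and $d_{n+1},\dots,d_{n+p}\le\eta$, then $E_{n+p}(s)\le E_n(s)-Q$.

*Proof:* Fix $p\ge16k^2Q/\varepsilon^2$. We have $|\rho[u_i]-\rho[u_{i-1}]|\le(1+2k\tau)\|\delta_i\|_\infty$. By (7) and (8),
$$\rho[u_i](s)\le k|q_i(s)|+\Big(k\tau+\frac{\gamma}{1-\gamma}\Big)\|\delta_i\|_\infty .$$
For small $\eta$, estimate (9) therefore gives $|q_i(s)|\ge\varepsilon/(2k)$ for $n<i\le n+p$. After reducing $\eta$ further, (11) shows that each of these $p$ steps lowers $E_i(s)$ by at least $\varepsilon^2/(16k^2)$. $\square$

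*Proof of Theorem 2:* If $\Theta_n=\infty$ for all large $n$, then (a) holds. Otherwise, Lemma 1 shows that every $u_n$ is in $L^2$, and then every $\Theta_n$ is finite. Put $M_n=\inf_sE_n(s)$. By the definitions and (11),
$$-\tau B^2\Theta_n\le M_n\le J[u_n],\qquad M_n\le M_{n-1}+C_1d_n,\tag{20}$$
where $C_1=B\tau\sqrt{2\tau}$. Call an index $n\ge n_0$ *low* if $M_n<-C_0-1$.

*Step 1: a recursion at low indices.* Let $n$ be low. We claim that some $s$ satisfies
$$\rho[u_n](s)\ge\varepsilon_0\qquad\text{and}\qquad E_n(s)\le M_n+C_0+1.$$
Choose $s'$ with $E_n(s')\le M_n+1$. If $\rho[u_n](s')\ge\varepsilon_0$, take $s=s'$. Otherwise, apply Lemma 4 to the component $(a,b)$ of $\{\rho[u_n]<\varepsilon_0\}$ that contains $s'$.

- Under (15), $E_n\le E_n(s')+C_0<0$ on $(a,s')$. Since $E_n$ vanishes near $-\infty$, the endpoint $a$ is finite. Take $s=a$.
- Under (16), the endpoint $b$ is finite because $E_n$ is bounded below. Take $s=b$.

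Now take $p$ and $\eta$ from Lemma 5, with $\varepsilon=\varepsilon_0$ and $Q=C_0+2$. Write $\Sigma=\sum_{i=n+1}^{n+p}d_i^2$. If $\Sigma\le\eta^2$, the claim and Lemma 5 give $M_{n+p}\le M_n-1$. If $\Sigma>\eta^2$, then (20) gives $M_{n+p}\le M_n+C_1\sqrt p\,\Sigma/\eta$. With $C_2=C_1\sqrt p/\eta+\eta^{-2}$, every low $n$ therefore satisfies
$$M_{n+p}\le M_n-1+C_2\sum_{i=n+1}^{n+p}d_i^2.\tag{21}$$

*Step 2: growth.* Suppose that, for some $n_1$, all the indices $n_1+jp$ with $j\ge0$ are low. Sum (21) over the complete blocks up to $N$. For the remaining steps, use (20) and $d_i\le1+d_i^2$. This gives
$$M_N\le-\frac Np+(C_1+C_2)\sum_{i\le N}d_i^2+O(1)\qquad\text{as }N\to\infty.$$
By (12) and (20),
$$\frac Np\le\tau B^2\big(1+2k(C_1+C_2)\big)\Theta_N+O(1).$$
This is (a), with a constant $c_*$ that does not depend on the manoeuvre.

*Step 3: bounded jam times.* Suppose that no such $n_1$ exists. Since $M_n\le J[u_n]$ and $J[u_n]$ is non-increasing, we have $J[u_n]\ge-C_0-1$ for all $n$. Hence $\sum d_n^2<\infty$. By (21), a sufficiently large low index would then serve as $n_1$. So only finitely many indices are low.

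We claim that $\sup\rho[u_n]\to0$. If not, there are $\varepsilon\in(0,\varepsilon_0]$ and arbitrarily large $n$ for which $\rho[u_n]$ reaches $\varepsilon$. The residual vanishes at $+\infty$, so there is a last point $s$ where $\rho[u_n]\ge\varepsilon$.

On $[s,\infty)$, alternative (16) is impossible because $E_n$ is bounded below. Thus (15) gives $E_n(s)\le J[u_n]+C_0\le J[u_0]+C_0$. Lemma 5, with $Q=|J[u_0]|+2C_0+2$, now produces arbitrarily large low indices. This contradiction proves the claim.

Lemma 4(ii) therefore applies for all large $n$, and gives
$$c_0\int(u_n-\theta)_+^3\le J[u_n]\le J[u_0].\tag{22}$$
By monotonicity, $J[u_n]\ge0$ for every $n$. Jam speeds exceed $w>\theta$, so (22) also bounds $\Theta_n$.

*Step 4: solitary waves.* We remain in the case of Step 3. Every locally uniform limit $\phi$ of translates of $u_n$, as $n\to\infty$, is a wave with $\int(\phi-\theta)_+^3<\infty$. Its upper limit at each end is at most $\theta<w_1$. By Lemma 2(i), $\phi$ tends to zero at both ends, and either $\phi\equiv0$ or $\sup\phi\ge w_1$. Each non-zero limit thus contributes at least $(w_1-\theta)^4/(2\Lambda)$ to the integral in (22).

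Given a subsequence, we extract non-zero limits one at a time. Suppose that $u_n$, minus the translates already found, does not tend to zero uniformly. Points where this difference stays large move away from all earlier centres, and a further subsequence yields a new non-zero limit there. By (22), the process stops after finitely many steps. This proves (b).

*Step 5: the criterion.* We have shown that, when (a) fails, (b) holds and $J[u_n]\ge0$ for all $n$. Conversely, suppose that every $u_n$ is in $L^2$ with $J[u_n]\ge0$. Then (12) gives $\sum d_n^2<\infty$, so
$$\|u_N\|_{L^2}\le\|u_0\|_{L^2}+\sum_{n\le N}d_n=o(\sqrt N).$$
Hence $\Theta_N\le\|u_N\|_{L^2}^2/w^2=o(N)$, and (a) fails. $\square$

## VI. CONCLUDING REMARKS

For identical drivers on a straight road, the stability of a linearly string-stable flow against large disturbances is decided by an area under the speed law. Below $\tau_{cr}$, every manoeuvre dies out. Between $\tau_{cr}$ and the linear threshold, a manoeuvre of negative free energy produces a jam that reaches every vehicle. For S-shaped laws, the duration of that jam grows at least linearly along the platoon.

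We have not decided the boundary case $\tau=\tau_{cr}$, and we give no growth rate when $2\beta^*\tau\ge1$. The cancellation in Lemma 1 uses the form (3), and summing it along the platoon uses a common delay and speed law. The corresponding threshold for heterogeneous platoons, and for the own-acceleration feedback of [1], remains open.
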